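# Global Rényi Convergence Rate for Stein Variational Gradient Descent with Damped Reweighted Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Stein Variational Gradient Descent (SVGD) can keep a warm start warm, that is, preserve a bound $p_t\le\beta p_*$ relative to its target $p_*=e^{-f}$. The local KL analysis of kernels reweighted by $p_*^{-1/2}$ assumes this along the whole trajectory. We show that the assumption can fail for the reweighted RBF kernel on every smooth log-Sobolev target, from initializations arbitrarily close to the target. We then construct an explicit kernel for which it is a theorem. The kernel averages reweighted RBF kernels over bandwidths and damps each one by the squared score. In the population limit, it preserves upper and lower bounds on $p_t/p_*$ and decreases every convex divergence, for any $f$ with bounded Hessian. Under a Poincaré inequality, all Rényi divergences of finite order converge exponentially, with dimension-free constants and uniformly over all initial laws.

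## 1 Introduction

Langevin dynamics and SVGD (Liu & Wang, 2016) both sample from $p_*$ by decreasing the Kullback–Leibler (KL) divergence. Langevin dynamics is also a linear Markov evolution. It therefore preserves bounds on $p_t/p_*$ and decreases every Rényi divergence, at an exponential rate under isoperimetry (Vempala & Wibisono, 2019). These stronger guarantees control the probabilities of rare events and supply warm starts for other samplers. SVGD is a nonlinear deterministic transport, and its construction only guarantees descent of KL.

Convergence rates for SVGD on $\mathbb R^d$ have come from reweighting the kernel. Duncan et al. (2019) used the weight $p_*^{-1/2}$ near equilibrium in one dimension. Anonymous (n.d.), our starting point, uses this weight in every dimension to amplify the gradient in low-density areas. That work obtains local linear KL convergence to a neighborhood of $p_*$, assuming that $p_t$ stays warm and log-smooth. Carrillo et al. (2024; 2026) prove a Stein log-Sobolev inequality and global exponential KL convergence for weighted kernels with a Coulomb singularity, when $f$ dominates a strictly convex quadratic. On the torus, Chizat et al. (2026) prove the analogous result, together with uniqueness and a target-dependent bound on the density.

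Other results change the dynamics. Sun & Richtárik (2022) obtain Rényi convergence of order at most two by inserting the unknown factor $p_*/p_t$ and assuming a Stein Poincaré inequality. Closest in spirit is the LAWGD flow of Chewi et al. (2020), whose KL convergence is uniform in the initialization. Its kernel is the inverse of the Langevin generator, which is rarely explicit. See also Teolis & de Hoop (2026) on propagation of chaos for a target-adapted kernel.

To our knowledge, it has not been asked whether an explicit reweighting can give SVGD itself the order-preserving properties of a Markov evolution. We show that it can. Our contributions are as follows:

- We show that, with the reweighted RBF kernel, arbitrarily small perturbations of the target can lose any prescribed warmness bound in arbitrarily short time.
- We construct a damped reweighted kernel whose Stein operator is a multiple of $I-P$, with $P$ a reversible Markov kernel. SVGD with this kernel obeys an exact maximum principle.
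- Under a Poincaré inequality, we prove exponential convergence in every Rényi divergence of finite order, with no trajectory assumption, no error floor and no restriction on the initial law.

## 2 Preliminaries

This section fixes notation, defines the dynamics and recalls the convergence criteria.

**Notations.** We write $|\cdot|$ for the Euclidean and operator norms. The target $p_*=e^{-f}$ is normalized, and $\mathbb E$ and $\operatorname{Var}$ are taken under $p_*$. A density $p$ has ratio $h=p/p_*$ and is *warm* if $h$ is bounded. Bounds on densities hold almost everywhere. We set

$$U=|\nabla f|^2,\qquad \nabla_*\cdot v=\nabla\cdot v-\nabla f\cdot v,\qquad G_s(z)=(4\pi s)^{-d/2}e^{-|z|^2/(4s)}.$$

For a pair of points, $z=x-y$ and $\Sigma=U(x)+U(y)$. For a kernel $k$, we put $\kappa(x,y)=p_*(x)k(x,y)p_*(y)$.

### 2.1 SVGD in the population limit

Continuous SVGD is the equation

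$$\partial_tp_t+\nabla\cdot(p_t\,\phi[h_t])=0,\tag{1}$$

where

$$\phi[h](x)=\int\big[\nabla_yk(x,y)-k(x,y)\nabla f(y)\big]p(y)\,dy=\frac1{p_*(x)}\int\nabla_y\kappa(x,y)\,h(y)\,dy.$$

We use the last expression for general bounded $h$ as well.

A *solution* is a weakly continuous curve of probability measures, with densities for $t>0$ and locally integrable flux, that satisfies Eq. 1 in distributions. It is *warm* if $h_t$ is uniformly bounded on bounded time intervals. In terms of the ratio, Eq. 1 reads

$$\partial_th+\phi[h]\cdot\nabla h=-h\,\nabla_*\cdot\phi[h].\tag{2}$$

### 2.2 Rényi divergence and Poincaré inequality

For $q>1$, the Rényi divergence is $R_q(p)=\frac1{q-1}\ln\mathbb E h^q$, and $R_1$ denotes the KL divergence. For warm $p$, we have $R_q(p)\to R_1(p)$ as $q\downarrow1$. At a smooth positive ratio that is constant outside a compact set, the first variation along SVGD is

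$$\frac d{dt}\mathbb E h^q=-(q-1)\iint\kappa(x,y)\,\nabla h^q(x)\cdot\nabla h(y)\,dx\,dy.\tag{3}$$

Positive definiteness of $k$ determines the sign of the double integral only at $q=1$.

The target satisfies the $\mu$-Poincaré inequality if $\mu\operatorname{Var}g\le\mathbb E|\nabla g|^2$ for all smooth $g$. This follows from the $\mu$-log-Sobolev inequality (LSI), and it also allows exponential tails. LSI forces sub-Gaussian tails (Ledoux, 1999), and hence forces $\nabla f$ to be unbounded.

## 3 Rényi convergence of SVGD

We first show that the existing reweighting does not guarantee warmness, and then state the main theorem. Appendix A compares it with earlier results. Both of our assumptions concern the target alone.

- **[A$_1$]** $f\in C^2(\mathbb R^d)$ and $|\nabla^2f|\le L$.
- **[A$_2$]** $p_*$ satisfies the $\mu$-Poincaré inequality.

### 3.1 A good initialization does not imply warmness

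**Proposition 3.1.** *Suppose [A$_1$] holds and $\nabla f$ is unbounded. Fix $\sigma>0$ and let $k(x,y)=p_*(x)^{-1/2}G_\sigma(x-y)p_*(y)^{-1/2}$. For every $\epsilon>0$ and $\beta>1$, there is a density $p_0$ with $\|h_0-1\|_{C^2}\le\epsilon$ such that no solution starting from $p_0$ satisfies $h_t\le\beta$ for all $t\in[0,\epsilon]$.*

This covers every log-Sobolev target satisfying [A$_1$], including Gaussians. It does not contradict the conditional theorem of Anonymous (n.d.). It shows that the warmness hypothesis there cannot be deduced from closeness of the initialization.

### 3.2 Convergence without trajectory assumptions

Fix $0<\tau\le1/(32Ld)$, and let $w(s)=\frac2\tau(1-\frac s\tau)$, a probability density on $[0,\tau]$. The *damped reweighted kernel* is

$$k(x,y)=\int_0^\tau \frac{e^{-s|\nabla f(x)|^2}}{\sqrt{p_*(x)}}\;G_s(x-y)\;\frac{e^{-s|\nabla f(y)|^2}}{\sqrt{p_*(y)}}\;w(s)\,ds.\tag{4}$$

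It is a mixture of scalar positive definite kernels and does not depend on $t$ or $p_t$.

**Theorem 3.2.** *Suppose [A$_1$] holds and $k$ is given by Eq. 4.*

*(a) Every warm $p_0$ admits a warm solution on $[0,\infty)$. This warm solution is unique if $f\in C^3$ has bounded third derivatives.*

*(b) Along every warm solution, $\mathbb E\Phi(h_t)$ is nonincreasing for each continuous convex $\Phi:[0,\infty)\to\mathbb R$. In particular,*

$$\alpha p_*\le p_0\le\beta p_*\quad\Longrightarrow\quad\alpha p_*\le p_t\le\beta p_*\quad\text{for all }t\ge0.$$

*Suppose also that [A$_2$] holds, and let $\lambda_q=\frac{4q}{(q+1)^2}\cdot\frac\mu{30}$.*

*(c) Every warm solution satisfies, for all $q\in[1,\infty)$,*

$$1-e^{-R_q(p_t)}\le e^{-\lambda_qt}\big(1-e^{-R_q(p_0)}\big),\tag{5}$$

*and consequently $R_q(p_t)\le e^{-\lambda_qt}R_q(p_0)$.*

*(d) Every probability measure $p_0$ on $\mathbb R^d$ admits a solution such that, for all $q\in[1,\infty)$ and $t>0$,*

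$$R_q(p_t)\le-\ln\big(1-e^{-\lambda_qt}\big).\tag{6}$$

**Remark 1.** By Eq. 6, time $\lambda_q^{-1}\ln(1+1/\epsilon)$ suffices for $R_q\le\epsilon$, even from a point mass. The bandwidth does not depend on $\epsilon$. Langevin dynamics has no such bound uniform in the starting point, even for a Gaussian target.

**Remark 2.** The update uses only $f$, $\nabla f$, the product $\nabla^2f\,\nabla f$ and one-dimensional integrals in $s$. As in Anonymous (n.d., Proposition C.2), an unknown normalizing constant only rescales time. For $d\ge2$, the kernel has a Coulomb singularity on the diagonal, like the Bessel kernel covered by Carrillo et al. (2024).

## 4 Damped kernel for Rényi convergence

The design of Eq. 4 has two steps. We first arrange a sign condition that gives a Markov structure, and then bound the spectral gap of that structure.

### 4.1 The sign of the Stein kernel

Let $S=\nabla_x\cdot\nabla_y\kappa$, which is the usual Stein kernel multiplied by $p_*(x)p_*(y)$. Formally $\int S(x,y)\,dy=0$, so Eq. 2 says that along a particle path

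$$\frac d{dt}\ln h(x)=\frac1{p_*(x)}\int S(x,y)\big(h(x)-h(y)\big)\,dy.$$

To keep a maximum of $h$ from growing, we want $S\le0$ off the diagonal. This is the familiar Beurling–Deny sign condition for Dirichlet forms.

**Failure of existing kernels.** For $k=p_*(x)^{-1/2}\bar k(x-y)p_*(y)^{-1/2}$, differentiation gives

$$\frac{S(x,y)}{\sqrt{p_*(x)p_*(y)}}=-\Delta\bar k(z)+\tfrac12\nabla\bar k(z)\cdot\big(\nabla f(x)-\nabla f(y)\big)+\tfrac14\bar k(z)\,\nabla f(x)\cdot\nabla f(y).\tag{7}$$

Where the score is large, the last term dominates and has the wrong sign.

**Proposition 4.1.** *Assume [A$_1$] and one of the following:*

*(i) $k\in C^2$ is positive definite and $S\not\equiv0$.*

*(ii) $\nabla f$ is unbounded and $k$ is as in Eq. 7, where $\bar k$ is even and locally integrable, and is $C^2$ and positive near some $z_0\ne0$.*

*Then the right side of Eq. 3 is positive for some $q>1$ and some smooth ratio $h$, which can be taken arbitrarily close to $1$.*

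**Mixing and damping.** Mixing over bandwidths down to zero avoids case (i), and the factor $e^{-s\Sigma}$ avoids case (ii). Since $\Delta G_s=\partial_sG_s$, the first term of Eq. 7 can be integrated by parts in $s$. The derivative then falls on $e^{-s\Sigma}$ and produces $-\Sigma$, which outweighs the last term.

**Lemma 4.2.** *Assume [A$_1$], let $k$ be given by Eq. 4, and put $\gamma=2/\tau$. There is a symmetric $J\ge0$ with $\int J(x,y)\,dy=\gamma p_*(x)$ for every $x$, such that for all bounded $h$,*

$$\nabla_*\cdot\phi[h]=\gamma(h-Ph),\qquad Ph(x):=\frac1{\gamma p_*(x)}\int J(x,y)h(y)\,dy.\tag{8}$$

Thus $P$ is a $p_*$-reversible Markov kernel, and along particle paths $\dot h=\gamma h(Ph-h)$. The particles remain deterministic, and $P$ appears only in the analysis.

### 4.2 The spectral gap

The associated Dirichlet form is

$$\mathcal E(g,u)=\gamma\,\mathbb E[u\,(g-Pg)]=\frac12\iint J(x,y)\big(g(x)-g(y)\big)\big(u(x)-u(y)\big)\,dx\,dy.$$

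Damping weakens the interaction in the tails. The next lemma shows that this costs only an absolute constant.

**Lemma 4.3.** *Under [A$_1$] and [A$_2$], every bounded $g$ satisfies $\mathcal E(g,g)\ge\frac\mu{30}\operatorname{Var}g$.*

This is optimal up to the factor $30$. Indeed, for $g\in C_c^\infty$, Eq. 8 and integration by parts give

$$\mathcal E(g,g)=\iint\kappa(x,y)\nabla g(x)\cdot\nabla g(y)\,dx\,dy\le\mathbb E|\nabla g|^2,$$

because $\int w=1$ and convolution with $G_s$ is a contraction on $L^2(dx)$. A spectral gap for $\mathcal E$ therefore implies a Poincaré inequality with the same constant.

## 5 Conclusions

The weight $p_*^{-1/2}$ can amplify the velocity too much where the score is large. Damping it by the squared score and averaging over bandwidths gives SVGD a maximum principle and global convergence in all finite Rényi orders. These results concern the continuous-time population limit. Finite-particle and discrete-time guarantees for this kernel remain open, as does uniqueness from initial laws that are not warm.

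## References

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

Anonymous. Local KL convergence rate for Stein variational gradient descent with reweighted kernel. Manuscript under double-blind review, n.d.

J. A. Carrillo, J. Skrzeczkowski, and J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv:2412.10295, 2024.

J. A. Carrillo, J. Skrzeczkowski, and J. Warnett. Stein variational gradient descent dynamics for highly concentrated kernels. arXiv:2605.03627, 2026.

S. Chewi, T. Le Gouic, C. Lu, T. Maunu, and P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. *NeurIPS*, 2020.

L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.

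R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Inventiones Mathematicae*, 98:511–547, 1989.

A. Duncan, N. Nüsken, and L. Szpruch. On the geometry of Stein variational gradient descent. arXiv:1912.00894, 2019.

M. Ledoux. Concentration of measure and logarithmic Sobolev inequalities. *Séminaire de Probabilités XXXIII*, 1999.

Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

L. Sun and P. Richtárik. Improved Stein variational gradient descent with importance weights. arXiv:2210.00462, 2022.

T. Teolis and M. V. de Hoop. Target-adapted Green-Bessel SVGD: uniform-in-time propagation of chaos and last-iterate consistency. arXiv:2609.08122, 2026.

S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.

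N. Wielens. The essential self-adjointness of generalized Schrödinger operators. *Journal of Functional Analysis*, 61:98–115, 1985.

## A Convergence rate comparison in Section 3

Table 1: Exponential convergence results in the population limit.

| Work | Target | Further requirements | Criterion |
|---|---|---|---|
| Anonymous (n.d.) | Smooth, LSI | Local start; warm, log-smooth trajectory | KL, up to an error floor |
| Chewi et al. (2020) | Poincaré | LAWGD; inverse Langevin generator | KL |
| Sun & Richtárik (2022) | Stein Poincaré | Velocity multiplied by $p_*/p_t$ | $R_q$, $q\le2$ |
| Carrillo et al. (2024) | $f$ above a convex quadratic | Finite initial KL | KL |
| Chizat et al. (2026) | Regular, on the torus | Bounded initial density | KL |
| Theorem 3.2 | Smooth, Poincaré | Kernel of Eq. 4; any initial law | $R_q$, all $q<\infty$ |

The target classes are not nested. For example, Carrillo et al. (2024) do not need a bounded Hessian, whereas we do not need Gaussian tails.

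## B Important lemmas in Section 4

Constants $C$ may depend on $f$, $d$ and $\tau$, and constants $C_K$ also on a compact set $K$. None of them enters the rates. We repeatedly use $|\nabla U|\le2L\sqrt U$ and $Ls\le Ld\tau\le1/32$.

### B.1 Proof of Proposition 4.1

*Proof.* In both cases, $S$ is continuous and positive near some pair $(x_0,y_0)$ with $x_0\ne y_0$. In case (i), $S$ is a nonzero continuous positive definite kernel, so it is positive at, and hence near, some diagonal point. In case (ii), apply Eq. 7 with $y_0=x_0-z_0$ and $|\nabla f(x_0)|$ large.

For $u\in C_c^\infty$, the function $\mathcal Su=-\nabla\cdot\int\kappa(\cdot,y)\nabla u(y)\,dy$ is continuous. Choose nonzero bumps $0\le\chi,\psi\le1$ with small disjoint supports around $x_0$ and $y_0$. On $\operatorname{supp}\chi$ we have $\mathcal S\psi=\int S(\cdot,y)\psi(y)\,dy>0$.

Let $u=\delta\chi-\epsilon\psi$ with $0<\epsilon<1$, and take $\delta>0$ so small that $\mathcal Su<0$ on $\operatorname{supp}\chi$. For the normalized ratio $h=c(1+u)$, the right side of Eq. 3 equals

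$$-(q-1)c^{q+1}\int\big[(1+u)^q-1\big]\,\mathcal Su\,dx.$$

As $q\to\infty$, the integral over $\operatorname{supp}\psi$ stays bounded, while the integral over $\operatorname{supp}\chi$ tends to $-\infty$. ∎

### B.2 Proof of Lemma 4.2

Write $\kappa=\int_0^\tau w\kappa_s\,ds$, where $\kappa_s=\sqrt{p_*(x)p_*(y)}\,e^{-s\Sigma}G_s(z)$. Define

$$b_s=\tfrac12\nabla f+s\nabla U,\qquad \rho_s=\frac{\kappa_s}{p_*(x)},\qquad N_s=\frac{\nabla_y\kappa_s}{p_*(x)}=\Big(\frac z{2s}-b_s(y)\Big)\rho_s.$$

Then $|b_s|\le\frac9{16}\sqrt U$ and $\phi[h](x)=\int_0^\tau w\int N_s(x,y)h(y)\,dy\,ds$. Moreover,

$$\partial_{x_i}N_{s,j}=\Big[\frac{\delta_{ij}}{2s}+\Big(\frac{z_j}{2s}-b_{s,j}(y)\Big)\Big(-\frac{z_i}{2s}+\partial_if(x)-b_{s,i}(x)\Big)\Big]\rho_s.\tag{9}$$

*Proof.* **Step 1: Gaussian bounds.** By [A$_1$] and Young's inequality,

$$\frac{f(x)-f(y)}2\le\frac{\sqrt{U(x)}\,|z|}2+\frac{L|z|^2}4\le\frac{sU(x)}2+\frac{|z|^2}{8s}+\frac{|z|^2}{128s}.$$

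Hence $\rho_s\le(4\pi s)^{-d/2}e^{-s\Sigma/2-|z|^2/(10s)}$. Let $\Gamma_s(z)=s^{-d/2}e^{-|z|^2/(20s)}$, whose integral does not depend on $s$. For $m=0,1,2$,

$$\big(|z|/s+\sqrt\Sigma\big)^m\rho_s\le Cs^{-m/2}e^{-s\Sigma/4}\,\Gamma_s(z).\tag{10}$$

In particular,

$$|N_s|\le Cs^{-1/2}e^{-s\Sigma/4}\Gamma_s(z),\qquad|\nabla_xN_s|\le Cs^{-1}\Gamma_s(z).\tag{11}$$

**Step 2: the sign.** Put

$$\Theta_s=\frac{|z|^2}{4s^2}-\frac d{2s},\qquad Y_s=-\frac z{2s}\cdot\big(b_s(x)-b_s(y)\big)+b_s(x)\cdot b_s(y).$$

Direct differentiation gives

$$\partial_s\kappa_s=(\Theta_s-\Sigma)\kappa_s,\qquad\nabla_x\cdot\nabla_y\kappa_s=(Y_s-\Theta_s)\kappa_s.$$

Using $L|z|\sqrt U\le L|z|^2/(8s)+2LsU$ and $\frac1{16}+\frac{81}{512}<\frac14$, we obtain

$$\begin{aligned}Y_s&\le\frac{L|z|^2}{4s}+L|z|\big(\sqrt{U(x)}+\sqrt{U(y)}\big)+\frac{81}{512}\Sigma\\&\le\frac{L|z|^2}{2s}+\frac\Sigma4=2Ls\,\Theta_s+Ld+\frac\Sigma4.\end{aligned}$$

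Let $\omega(s)=(1-2Ls)w(s)$, and define the symmetric function

$$j_s=-\omega'+\omega\Sigma+w\,(2Ls\,\Theta_s-Y_s).$$

The two differentiation formulas give

$$w\,\nabla_x\cdot\nabla_y\kappa_s=-\partial_s(\omega\kappa_s)-j_s\kappa_s.\tag{12}$$

The bound on $Y_s$ gives $j_s\ge-\omega'-Ldw+(\frac34-2Ls)w\Sigma$. Since $-\omega'\ge15/(8\tau^2)$, $Ldw\le1/(16\tau^2)$ and $\frac34-2Ls\ge\frac{11}{16}$,

$$j_s\ge\frac43\Big[\frac1{\tau^2}+\frac1\tau\Big(1-\frac s\tau\Big)\Sigma\Big]>0.\tag{13}$$

**Step 3: integration over bandwidths.** Let $J_\epsilon=\int_\epsilon^\tau j_s\kappa_s\,ds$, and let $J$ be its increasing limit as $\epsilon\downarrow0$. Let $\phi_\epsilon[h]$ be the velocity with $s$ restricted to $[\epsilon,\tau]$. By Eq. 11, it is $C^1$ and converges uniformly to $\phi[h]$. Since $\omega(\tau)=0$, Eq. 12 yields

$$\nabla_*\cdot\phi_\epsilon[h](x)=\omega(\epsilon)\int\rho_\epsilon(x,y)h(y)\,dy-\frac1{p_*(x)}\int J_\epsilon(x,y)h(y)\,dy.\tag{14}$$

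For $h=1$ the left side vanishes, because $\int\nabla_y\kappa_s\,dy=0$. Rescaling $z$ by $\sqrt\epsilon$ and using dominated convergence shows that $\int\rho_\epsilon(x,y)\,dy\to1$ for every $x$. As $\omega(0)=\gamma$, monotone convergence gives $\int J(x,y)\,dy=\gamma p_*(x)$.

For bounded $h$, the bound $\rho_\epsilon\le C\Gamma_\epsilon$ implies that $\int\rho_\epsilon h\,dy\to h(x)$ at Lebesgue points. The right side of Eq. 14 is therefore uniformly bounded and converges almost everywhere to $\gamma(h-Ph)$. This proves Eq. 8 in distributions. ∎

We also need some regularity of the velocity. Let $\ell(\delta)=\int_0^\tau\min(s^{-1/2},\delta/s)\,ds$, which equals $2\delta+\delta\ln(\tau/\delta^2)$ for $0<\delta\le\sqrt\tau$.

**Lemma B.1.** *If $\|h\|_\infty\le1$, then $v=\phi[h]$ satisfies*

$$(1+|\nabla f|)|v|+|\nabla\cdot v|\le C,\qquad|v(x)-v(x')|\le C\ell(|x-x'|),\qquad\|v\|_{W^{1,2}(K)}\le C_K.$$

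*Proof.* By Eq. 11, $|v|\le C\int_0^\tau s^{-1/2}e^{-sU/4}ds\le C/(1+\sqrt U)$. Eq. 8 then bounds $\nabla\cdot v$. The modulus of continuity follows by using, for each $s$, the better of the two bounds in Eq. 11.

In Eq. 9, the terms $\delta_{ij}/(2s)$ and $z_iz_j/(4s^2)$ are symmetric in $i,j$. The antisymmetric part is thus at most $C\sqrt\Sigma\,(|z|/s+\sqrt\Sigma)\rho_s$. For $x\in K$ we have $\sqrt\Sigma\le C_K(1+|z|)$, so this is at most $C_Ks^{-1/2}(1+|z|)\Gamma_s(z)$, which is integrable in $(s,y)$.

Hence $v$, its divergence and its curl are locally bounded. The last claim follows by applying the Plancherel identity $\|\nabla u\|_2^2=\|\nabla\cdot u\|_2^2+\frac12\|\nabla u-\nabla u^\top\|_2^2$ to a smooth cutoff of $v$. ∎

### B.3 Proof of Lemma 4.3

We compare $J$ with Langevin steps whose size shrinks where the score is large. To account for this shrinkage, we first strengthen [A$_2$] by the standard duality argument based on Bochner's identity.

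**Lemma B.2.** *Under [A$_1$] and [A$_2$], we have $\mu\le L$, and every bounded $u\in C^1$ satisfies*

$$\operatorname{Var}u\le\frac{21}{16\mu}\,\mathbb E\frac{|\nabla u|^2}{1+\tau U}.$$

*Proof.* Integration by parts gives $\mathbb E(\partial_1f)^2=\mathbb E\,\partial_{11}f\le L$ and $\mathbb E[(x_1-\mathbb Ex_1)\partial_1f]=1$. Since $\operatorname{Var}x_1\le1/\mu$, Cauchy–Schwarz gives $\mu\le L$.

For $\zeta\in C_c^\infty$, we have $\mathbb E[U\zeta^2]=\mathbb E[\zeta^2\Delta f+2\zeta\nabla\zeta\cdot\nabla f]$. Young's inequality then gives

$$\mathbb E[U\zeta^2]\le2Ld\,\mathbb E\zeta^2+4\,\mathbb E|\nabla\zeta|^2.\tag{15}$$

Let $\mathcal L=\nabla_*\cdot\nabla$ and $\varphi\in C_c^\infty$. Assumption [A$_2$] and the integrated Bochner identity give, respectively,

$$\mathbb E|\nabla\varphi|^2\le\mu^{-1}\mathbb E(\mathcal L\varphi)^2,\qquad\mathbb E\|\nabla^2\varphi\|_F^2\le\mathbb E(\mathcal L\varphi)^2+L\,\mathbb E|\nabla\varphi|^2.$$

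Summing Eq. 15 over $\zeta=\partial_i\varphi$, we obtain

$$\mathbb E\big[(1+\tau U)|\nabla\varphi|^2\big]\le\frac{1+\tau(2Ld+4L+4\mu)}\mu\,\mathbb E(\mathcal L\varphi)^2\le\frac{21}{16\mu}\mathbb E(\mathcal L\varphi)^2.$$

Consequently,

$$\big(\mathbb E[u\,\mathcal L\varphi]\big)^2=\big(\mathbb E[\nabla u\cdot\nabla\varphi]\big)^2\le\frac{21}{16\mu}\,\mathbb E\frac{|\nabla u|^2}{1+\tau U}\;\mathbb E(\mathcal L\varphi)^2.$$

For a positive locally Lipschitz density, $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ (Wielens, 1985). Its null space consists of the constants, so $\mathcal L(C_c^\infty)$ is dense in the mean-zero subspace of $L^2(p_*)$. Taking the supremum over $\varphi$ proves the claim. ∎

*Proof of Lemma 4.3.* **Step 1: minorization.** Let $A(x)=\tau^{-1}+U(x)$ and $\theta=(1+2L\tau)^{-1}\ge16/17$. For $a\in(0,1]$, put

$$s=\frac a{A(x)},\qquad r(x)=\theta s,\qquad m(x)=x-r(x)\nabla f(x),\qquad Q_a(x,y)=G_{r(x)}\big(y-m(x)\big).$$

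We have $f(x)-f(y)\ge\nabla f(x)\cdot z-L|z|^2/2$ and $U(y)\le2U(x)+2L^2|z|^2$. Also $1+Ls+8L^2s^2\le1/\theta$. Completing the square gives

$$\rho_s(x,y)\ge(4\pi s)^{-d/2}\exp\Big(-3a+\frac{\nabla f(x)\cdot z}2-\frac{|z|^2}{4r}\Big)\ge\theta^{d/2}e^{-3a}Q_a(x,y),$$

and $\theta^{d/2}\ge e^{-Ld\tau}\ge e^{-1/32}$.

Let $\eta=1/(\tau A(x))$, so that $s/\tau\le\eta$ and $U(x)=(1-\eta)A(x)$. By Eq. 13,

$$j_s\ge\frac{4A(x)}{3\tau}\big[\eta+(1-\eta)^2\big]\ge\frac{A(x)}\tau.$$

Restricting the integral that defines $J$ to $s\le1/A(x)$ gives

$$J(x,y)\ge\frac{e^{-1/32}}\tau\,p_*(x)\int_0^1e^{-3a}Q_a(x,y)\,da.\tag{16}$$

**Step 2: a variance bound for each $Q_a$.** Define

$$u(x)=\int g(y)Q_a(x,y)\,dy,\qquad D_a(x)=\int\big(g(y)-g(x)\big)^2Q_a(x,y)\,dy.$$

Then $u$ is bounded and $C^1$, and $|u-g|^2\le D_a$. Let $\partial_\nu$ be the derivative in $x$ along a unit vector $\nu$. Since $\int\partial_\nu Q_a\,dy=0$, Cauchy–Schwarz and the Fisher information of the Gaussian family give

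$$|\partial_\nu u|^2\le D_a\int(\partial_\nu\ln Q_a)^2Q_a\,dy=D_a\Big[\frac{|\partial_\nu m|^2}{2r}+\frac d2\Big(\frac{\partial_\nu r}r\Big)^2\Big].$$

Here $|\partial_\nu r|/r\le2L\sqrt U/A\le L\sqrt\tau$ and $|\partial_\nu m|\le1+Lr+2LrU/A\le35/32$. The bracket is therefore at most

$$\frac{(35/32)^2+dL^2\tau^2}{2r}\le\frac3{5r}\le\frac{2A}{3a}.$$

As $1+\tau U=\tau A$, Lemma B.2 gives $\operatorname{Var}u\le\frac78\,\mathbb ED_a/(\mu a\tau)$. Since $\mu a\tau\le1/32$, the triangle inequality yields

$$\operatorname{Var}g\le\Big(\sqrt{\tfrac78}+\sqrt{\tfrac1{32}}\Big)^2\frac{\mathbb ED_a}{\mu a\tau}\le\frac54\cdot\frac{\mathbb ED_a}{\mu a\tau}.$$

**Step 3: conclusion.** Combining this with Eq. 16,

$$\mathcal E(g,g)\ge\frac25e^{-1/32}\,\mu\operatorname{Var}g\int_0^1ae^{-3a}da=\frac{2e^{-1/32}(1-4e^{-3})}{45}\,\mu\operatorname{Var}g.$$

The numerical factor exceeds $0.034>1/30$. ∎

## C The main theorem in Section 3

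We use the following result on linear transport.

**Lemma C.1** (DiPerna & Lions, 1989, Section II). *Let $v\in L^1(0,T;W^{1,1}_{\rm loc})$, and suppose $v$, $\nabla\cdot v$, $c_1$ and $c_2$ are bounded. For bounded initial data, the equation $\partial_th+v\cdot\nabla h+c_1h=c_2$ has a unique bounded distributional solution. This solution belongs to $C([0,T];L^1_{\rm loc})$, and for every $\Phi\in C^1(\mathbb R)$,*

$$\partial_t\Phi(h)+v\cdot\nabla\Phi(h)=\Phi'(h)(c_2-c_1h).$$

By Lemma B.1, this applies to $v_t=\phi[g_t]$ for any bounded $g$. Test the last equation against $p_*$ times a smooth cutoff, and let the cutoff tend to $1$. Since $v$ and $\nabla_*\cdot v$ are bounded, $\mathbb E\Phi(h_t)$ is absolutely continuous, with

$$\frac d{dt}\mathbb E\Phi(h)=\mathbb E\big[\Phi(h)\,\nabla_*\cdot v+\Phi'(h)(c_2-c_1h)\big].\tag{17}$$

*Proof of Theorem 3.2.* **Existence in (a).** Let $\beta=\|h_0\|_\infty$. The set $\{g:0\le g\le\beta\}$ is convex, and it is compact and metrizable in the weak-* topology of $L^\infty$. Let $\mathcal C$ be the set of continuous curves in it on $[0,T]$ that start at $h_0$, with the uniform topology.

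For $g\in\mathcal C$, let $h=\mathcal Tg$ solve the linear equation

$$\partial_th+\phi[g]\cdot\nabla h=\gamma g\,(Pg-h),\qquad h|_{t=0}=h_0.$$

Take $\Phi(u)=(u-\beta)_+^2+(-u)_+^2$. Since $g\ge0$ and $0\le Pg\le\beta$, we have $\Phi'(h)\,g\,(Pg-h)\le0$. Eq. 17 and Grönwall's lemma give $\mathbb E\Phi(h_t)=0$, so $\mathcal T$ maps $\mathcal C$ into itself.

By Eq. 8, the conservative form of the linear equation is

$$\partial_th+\nabla_*\cdot(h\,\phi[g])=\gamma(g-h)\,Pg.\tag{18}$$

For each $\zeta\in C_c^\infty$, this bounds the Lipschitz constant of $t\mapsto\mathbb E[\zeta h_t]$ independently of $g$. By Arzelà–Ascoli, $\mathcal T(\mathcal C)$ is relatively compact.

The product $gh$ has canceled in Eq. 18, which allows us to pass to weak limits. Suppose $g^n\to g$ in $\mathcal C$. The kernels defining $\phi$ and $P$ are integrable in $y$, so $\phi[g^n]\to\phi[g]$ and $Pg^n\to Pg$ pointwise and boundedly. Every limit point of $\mathcal Tg^n$ thus solves Eq. 18, and equals $\mathcal Tg$ by Lemma C.1.

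So $\mathcal T$ is continuous, and Schauder's theorem provides a fixed point. For $g=h$, Eq. 18 is Eq. 1. Mass is conserved because the velocity is bounded. Repeating the construction on successive intervals gives a global warm solution.

**Uniqueness in (a).** We follow Yudovich's argument for log-Lipschitz fields. Let $p_t$ and $\tilde p_t$ be warm solutions on $[0,T]$ with the same initial law. In this part, constants may also depend on their warmness bounds.

By Lemma B.1 and Osgood's criterion, the two velocities have unique flows $X_t$ and $\tilde X_t$. By the superposition principle, a weakly continuous probability solution with bounded velocity is a mixture of integral curves (Ambrosio et al., 2005, Theorem 8.2.1). Thus $p_t=X_{t\#}p_0$ and $\tilde p_t=\tilde X_{t\#}p_0$. Let $\delta(t)=\sup|X_t-\tilde X_t|$, a Lipschitz function with $\delta(0)=0$.

Put $B_s(x,y)=N_s(x,y)/p_*(y)$. Bounded third derivatives give $|\nabla b_s|\le C(1+s\sqrt U)$, so by Eq. 10,

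$$|\nabla_yB_s(x,y)|\le Cs^{-1}e^{f(y)-sU(y)/4}\,\Gamma_s(x-y).$$

If $|y'-y|\le\sqrt s$, then $f(y')-sU(y')/4\le f(y)+C$ and $\Gamma_s(x-y')\le C\Gamma_{2s}(x-y)$. Integrating along the segment from $y$ to $y'$ gives

$$|B_s(x,y)-B_s(x,y')|\le C|y-y'|\,s^{-1}\,\Gamma_{2s}(x-y)/p_*(y).$$

For $s\ge\delta^2$, couple $p_t$ and $\tilde p_t$ through their flows and use $p_t\le Cp_*$. This gives $\big|\int B_s(x,y)(p_t-\tilde p_t)(y)\,dy\big|\le C\delta/s$. For $s<\delta^2$, Eq. 11 bounds the same quantity by $Cs^{-1/2}$.

Hence $\|\phi[h_t]-\phi[\tilde h_t]\|_\infty\le C\ell(\delta(t))$. Together with Lemma B.1, this gives $\delta(t)\le C\int_0^t\ell(\delta(t'))\,dt'$. Since $\int_{0+}d\delta/\ell(\delta)=\infty$, Osgood's lemma gives $\delta\equiv0$.

**Proof of (b).** A warm solution satisfies the equation of Lemma C.1 with $v=\phi[h]$, $c_1=\nabla_*\cdot v=\gamma(h-Ph)$ and $c_2=0$. For convex $\Phi\in C^1$, the function $\Psi(u)=u\Phi'(u)-\Phi(u)$ is nondecreasing on $[0,\infty)$. Since $J\ge0$, Eq. 17 gives

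$$\frac d{dt}\mathbb E\Phi(h_t)=-\mathcal E\big(h_t,\Psi(h_t)\big)\le0.\tag{19}$$

On bounded intervals, a continuous convex function is a uniform limit of convex $C^1$ functions, so monotonicity extends to it. The choice $\Phi(u)=(u-\beta)_+^2+(\alpha-u)_+^2$ gives the two-sided bound.

**Proof of (c).** Let $q>1$ and $F_q=\mathbb Eh_t^q$. We use the Stroock–Varopoulos inequality

$$(a-b)(a^q-b^q)\ge\frac{4q}{(q+1)^2}\big(a^{(q+1)/2}-b^{(q+1)/2}\big)^2,\qquad a,b\ge0,$$

which is Cauchy–Schwarz applied to $\int_b^au^{(q-1)/2}du$. Together with Eq. 19 and Lemma 4.3, it gives

$$F_q'=-(q-1)\,\mathcal E(h,h^q)\le-(q-1)\lambda_q\big(F_{q+1}-F_{(q+1)/2}^2\big).$$

Cauchy–Schwarz gives $F_{(q+1)/2}^2\le F_1F_q=F_q$. Jensen's inequality under $p_t$ gives $F_{q+1}\ge F_q^{q/(q-1)}=F_qe^{R_q}$. Therefore

$$R_q'\le-\lambda_q(e^{R_q}-1),\qquad\text{that is,}\qquad(1-e^{-R_q})'\le-\lambda_q(1-e^{-R_q}).$$

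This proves Eq. 5 for $q>1$, and $q=1$ follows by letting $q\downarrow1$. The second assertion follows from convexity of $u\mapsto-\ln(1-u)$.

**Proof of (d).** By truncation and mollification, choose warm $p_0^n$ converging weakly to $p_0$. By (c), the corresponding warm solutions all satisfy Eq. 6. We first bound their fluxes near $t=0$.

Let $B=\int_0^\tau wB_s\,ds$, so that $\phi[h](x)=\int B(x,y)p(y)\,dy$. For $x\in K$, we have $1/p_*(y)\le C_Ke^{L|z|^2}$. Since $\frac1{20}-\frac1{32}>\frac1{60}$, Eq. 11 gives

$$|B(x,y)|\le C_K\Lambda(x-y),\qquad\Lambda(z)=\int_0^\tau s^{-(d+1)/2}e^{-|z|^2/(60s)}\,ds.$$

Define $r>1$ by $1/r=1-1/(2d)$. Minkowski's inequality gives $\|\Lambda\|_{L^r(dx)}\le C\int_0^\tau s^{-3/4}ds<\infty$.

Integrating the quadratic upper bound on $f$ around any point shows that $p_*\le(L/2\pi)^{d/2}$. Hence, for all $q>1$,

$$\|p\|_{L^q(dx)}\le Ce^{(1-1/q)R_q(p)}.\tag{20}$$

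Take $q_0=4d/(2d+1)$, so that $2/q_0+1/r=2$. Young's convolution inequality and Eqs. 6 and 20 give

$$\int_K|\phi[h_t^n]|\,p_t^n\,dx\le C_K\|p_t^n\|_{L^{q_0}(dx)}^2\le C_K\big(1-e^{-\lambda_{q_0}t}\big)^{-1/r}.\tag{21}$$

The right side is integrable at $t=0$ and independent of $n$. Thus $t\mapsto\int\zeta\,dp_t^n$ is equicontinuous for each $\zeta\in C_c^\infty$. Along a subsequence, all these functions converge locally uniformly on $[0,\infty)$.

For each $t>0$, Eq. 6 bounds $h_t^n$ in every $L^q(p_*)$ with $1<q<\infty$. So $h_t^n$ converges weakly in these spaces to the ratio $h_t$ of a probability density $p_t$, and Eq. 6 passes to the limit by lower semicontinuity. The curve $p_t$ is weakly continuous and starts at $p_0$.

By Eq. 20, $p_t^n\rightharpoonup p_t$ also in $L^{2d}(dx)$, the dual of $L^r(dx)$. Hence $\phi[h_t^n]\to\phi[h_t]$ pointwise and locally boundedly, and the fluxes converge in distributions for each $t>0$. Dominated convergence in time, using Eq. 21, shows that $p_t$ solves Eq. 1. ∎

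## D Proof of Proposition 3.1

We remove a little mass at a point where the score is large. The resulting velocity is exponentially amplified farther out, and it pushes mass into the tail before the perturbation can relax.

*Proof.* Write $G=G_\sigma$. Choose $x_0$ with $M=|\nabla f(x_0)|$ large, and put $\nu=\nabla f(x_0)/M$ and $\pi_0=p_*(x_0)$. Constants below may depend on $\sigma$ and $\beta$, but not on $x_0$. Fix a nonzero smooth bump $0\le\chi\le1$ supported in the unit ball, and set

$$h_0(y)=c_0\big[1-M^{-3}\chi(M(y-x_0))\big],$$

where $c_0=1+O(M^{-3})\ge1$ normalizes the density. Then $\|h_0-1\|_{C^2}=O(1/M)$. Since $p_*\asymp\pi_0$ on the support of the perturbation, $R_1(p_0)\le\operatorname{Var}h_0\le C\pi_0$.

Suppose a solution satisfies $h_t\le\beta$ on $[0,\epsilon]$. Its velocity is $\phi_t=p_*^{-1/2}W_t$, where

$$W_t(x)=-\int\big[\nabla G(x-y)+\tfrac12G(x-y)\nabla f(y)\big]\sqrt{p_*(y)}\,h_t(y)\,dy.\tag{22}$$

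Equivalently, $W_t=G*Z_t$ with $Z_t=h_t\nabla\sqrt{p_*}-\nabla(h_t\sqrt{p_*})$. Eq. 15 uses only [A$_1$], and applying it to cutoffs gives $\mathbb EU<\infty$. So $Z_t$ is bounded in $H^{-1}$, and $W_t$ is bounded in every $H^m$. In particular, $\phi_t$ is locally bounded in $C^2$, and $\mathbb E|\phi_t|+\mathbb E|\nabla_*\cdot\phi_t|$ is bounded in time.

These bounds justify the chain rule and the removal of spatial cutoffs in the entropy identity. Since the Fourier multiplier of $G$ lies in $(0,1]$,

$$\frac d{dt}R_1(p_t)=-\langle Z_t,G*Z_t\rangle\le-\|W_t\|_{L^2(dx)}^2,\qquad\text{so}\qquad\int_0^\epsilon\|W_t\|^2_{L^2(dx)}\,dt\le C\pi_0.$$

Let $\Omega$ be the ball of radius $3$ around $x_0$. The constant part of $h_0$ contributes nothing to Eq. 22. Thus, on $\Omega$,

$$W_0(x)=a(x)\big(\nu+O(1/M)\big),\qquad|\nabla W_0|\le Ca(x),\qquad a(x)\asymp M^{-2-d}\sqrt{\pi_0}.\tag{23}$$

Differentiate Eq. 22 in time using Eq. 1, and integrate by parts in $y$. The powers of $p_*$ cancel, and for $x\in\Omega$ we get

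$$|\partial_tW_t(x)|+|\partial_t\nabla W_t(x)|\le CM^2\int(1+|z|)^3G(z)\,|W_t(y)|\,dy\le CM^2\|W_t\|_{L^2(dx)}.$$

Hence $\|W_t-W_0\|_{C^1(\Omega)}\le CM^2\sqrt{t\pi_0}$. For large $M$, Eq. 23 therefore also holds for $W_t$ whenever $t\le t_1:=e^{-M/4}<\epsilon$.

On the unit ball around $x_0+2\nu$, we have $f\ge f(x_0)+M-C$. On this ball and for $t\le t_1$, it follows that

$$\nu\cdot\phi_t\ge C^{-1}M^{-2-d}e^{M/2},\qquad-\nabla_*\cdot\phi_t=p_*^{-1/2}\big(\tfrac12\nabla f\cdot W_t-\nabla\cdot W_t\big)\ge\frac M4|\phi_t|.$$

By the first bound, the trajectory from $x_0+2\nu$ has traveled a path of length $1/2$ at some time $t_2<t_1$. Near this trajectory, the solution is given by characteristics and is continuous. By the second bound and Eq. 2, $\ln h$ has increased along it by at least $M/8$. Thus $\|h_{t_2}\|_\infty\ge e^{M/8}>\beta$ for large $M$, a contradiction. ∎
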